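# A Short Proof of Asymptotic False Discovery Rate Control under Weak Dependence and a Crossing Condition

Claude

*Autonomous unpublished manuscript*

**ABSTRACT.** Farcomeni (2007) states that the plug-in procedure at level $\alpha$, with a known proportion $a$ of false nulls, has false discovery rate $\alpha+o(1)$ under any of six dependence conditions. We give a short proof under restrictions that the original argument uses tacitly: $\alpha<1-a$, and the distribution function of the $p$-values crosses the rejection line at their last point of contact, which is positive. The proof rests on Chebyshev's inequality and monotonicity. It needs neither uniform convergence nor a law of large numbers for the true nulls. Counterexamples show that the statement is false if the restrictions are simply omitted. We also relax the crossing condition under further assumptions on the hypothesis indicators.

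*Key words:* association, dependence, false discovery rate, mixing, multiple testing, plug-in procedure

## 1. Introduction and motivation

Procedures for controlling the false discovery rate (FDR) are routinely applied to long sequences of dependent tests, and it matters whether they then need a correction. Theorem 1 of Farcomeni (2007) addresses this question for the plug-in procedure with a known proportion $a$ of false nulls. It states that the FDR tends to the nominal level $\alpha$ under independence, mixing, association or short-range Gaussian dependence of the $p$-values. Its proof uses several functional central limit theorems and repeated applications of the functional $\delta$-method.

In this paper we replace that argument with an elementary one. The threshold of the procedure is a fixed point of a monotone function of the $p$-values alone. When their distribution function crosses the rejection line, a pointwise law of large numbers traps the threshold between two nearby constants. The false discovery proportion (FDP) then lies between multiples of two counts of true nulls at *fixed* thresholds. The means of these counts are known whatever the dependence, and taking expectations ends the proof.

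The printed theorem needs one repair. Its proof assumes that the limiting threshold is positive and divides by a derivative at that point, but its statement mentions neither requirement. Without some such hypothesis the statement is false. We assume $\alpha<1-a$ and a crossing condition, (C) below, which is weaker than what the original proof uses. All six dependence conditions are covered, and they are imposed on the $p$-values only.

Section 1.1 fixes the notation and reviews earlier work, and section 2 recalls the notions of dependence. Section 3 states the main theorem and examines what happens when (C) fails. The complete proof of the main theorem is appendix A.

### 1.1. Background

Let $p_1,p_2,\ldots$ be $p$-values, of which the first $m$ are tested. Let $H_i=1$ if the $i$th null hypothesis is false and $H_i=0$ otherwise. The indicators may be fixed or random. Given $H_i=0$, the variable $p_i$ is uniform on $[0,1]$. Given $H_i=1$, it has an arbitrary distribution function $F$ on $[0,1]$. We assume that $a_m=E(m^{-1}\sum_{i\le m}H_i)\to a<1$, as is the case if the proportion of false nulls converges to $a$.

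Write $U$ for the uniform distribution function and $G=(1-a)U+aF$, and put

$$
\hat G(t)=\frac1m\sum_{i=1}^m 1_{\{p_i\le t\}},\qquad
\Lambda(t)=\frac1m\sum_{i=1}^m(1-H_i)1_{\{p_i\le t\}} .
$$

Under any dependence, for $t\in[0,1]$,

$$
E[\hat G(t)]\to G(t),\qquad E[\Lambda(t)]=(1-a_m)t. \tag{1}
$$

The FDP at threshold $t$ is $\Gamma(t)=\Lambda(t)/\hat G(t)$, with $0/0=0$. The plug-in procedure (Genovese & Wasserman, 2002, 2004) with $a$ known rejects the hypotheses with $p_i\le T$, where

$$
T=\sup\{t\ge0:\hat G(t)\ge ct\},\qquad c=\frac{1-a}{\alpha}.
$$

By lemma 1 below, $T$ is also the largest solution of $\hat G(t)=ct$. The FDR is $E[\Gamma(T)]$. Taking $c=1/\alpha$ instead gives the BH procedure of Benjamini & Hochberg (1995).

If $\alpha\ge1-a$, every hypothesis is rejected and the FDR tends to $1-a$. The theorem is thus trivial for $\alpha=1-a$ and false for larger $\alpha$. From now on $0<\alpha<1-a$, so that $T\le1/c<1$.

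#### 1.1.1. Dependent test statistics

The simplest earlier route we know to results of this kind is that of Storey *et al.* (2004) and Ferreira & Zwinderman (2006). It starts from separate laws of large numbers for the true and the false nulls, makes them uniform by a Glivenko–Cantelli argument, and deduces the limiting behaviour of the FDP. Dobriban (2026, lemmas 2 and 3) and Sun (2026, theorem 2) also use uniform convergence of both $\hat G$ and the null empirical distribution.

Several of our ingredients come from this literature. The bracketing inequality (3) appears in the proof of corollary 3.2 of Ferreira & Zwinderman (2006). Their theorem 3.1 gives convergence of the threshold under a condition equivalent to (C) when the limit is positive, and (C) is also assumption (A3) of Sun (2026). Sun observes that dependence affects the FDR only through the coupling between the threshold and the null empirical distribution. A related idea is the asymptotic equivalence of the FDR with a ratio of expectations (Basu *et al.*, 2018).

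Our contribution is to remove two steps from that route. A fixed point inequality replaces uniform convergence, and taking expectations in (3) replaces the laws of large numbers for the two groups. The second change is necessary here. The law for the true nulls, which is also asserted in lemma 2 of Farcomeni (2007), does not follow from the six conditions: example 1 satisfies all of them, yet its FDP has a random limit.

Difficulties at a vanishing threshold are well known. Chi (2007) studies the critical level below which few hypotheses are rejected. Gontscharuk & Finner (2013) show that a law of large numbers does not secure FDR control when the proportion of rejections tends to zero. Clarke & Hall (2009) study the effect of clusters of extreme statistics.

## 2. Assumptions on the dependence

### 2.1. Association

**Definition 1 (Association)**
*A sequence is associated if any two coordinatewise non-decreasing functions of finitely many of its terms have non-negative covariance, whenever this covariance exists.*

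Non-decreasing functions of independent random variables are associated (Esary *et al.*, 1967).

### 2.2. Mixing

**Definition 2 (Strong mixing)**
*The coefficient $\alpha_{\rm mix}(k)$ is the supremum of $|P(A\cap B)-P(A)P(B)|$ over $j\ge1$, $A\in\sigma(p_1,\ldots,p_j)$ and $B\in\sigma(p_{j+k},p_{j+k+1},\ldots)$.*

## 3. Asymptotic control of the FDR under dependence

The conditions of Farcomeni (2007) are listed below. In all but the first, $(p_i)$ is stationary, so by (1) each $p_i$ has distribution function $G$.

1. The $p_i$ are independent.
2. $\alpha_{\rm mix}(k)=O(k^{-3-\delta})$ for some $\delta>0$.
3. The $p_i$ are associated and $\sum_k k^{13/2+\delta}\operatorname{cov}(p_1,p_k)<\infty$ for some $\delta>0$.
4. $\sum_k\alpha_{\rm mix}(k)<\infty$.
5. The $p_i$ are associated and $\sum_k[P(p_1\le s,p_k\le t)-G(s)G(t)]<\infty$ for all $s,t$.
6. $p_i=\psi(X_i)$, where $\psi$ is measurable and $(X_i)$ is a stationary Gaussian sequence with $\sum_k|\operatorname{cov}(X_1,X_k)|<\infty$.

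We also allow the alternative form given there for the last condition, which we call 6′: $\sum_k|P(p_1\le t,p_k\le t)-G(t)^2|<\infty$ for all $t\in(0,1)$.

Let $\tau=\sup\{t\ge0:G(t)\ge ct\}$ be the population version of $T$. The crossing condition is

$$
\tau>0,\quad\text{and}\quad G(s)>cs\ \text{ at points } s \text{ arbitrarily close to }\tau. \tag{C}
$$

**Theorem 1**
*Let $a$ be known and $0<\alpha<1-a$. Assume (C) and any one of conditions 1–6 or 6′. Then*

$$E[\Gamma(T)]=\alpha+o(1).$$

The proof is in appendix A. No assumption is made on the joint law of the indicators, and $F$ need not be continuous or concave.

Condition (C) holds whenever the original proof applies. That proof works with $Q(t)=(1-a)t/G(t)$ and $Q^{-1}(\alpha)=\tau$. It chooses a number strictly between $0$ and $\tau$, and it divides by $Q'(\tau)$. Since $Q(\tau)=\alpha$ and $Q>\alpha$ to the right of $\tau$, a non-zero derivative must be positive. Hence $Q<\alpha$ just to the left of $\tau$, which gives (C).

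Condition (C) is only slightly stronger than

$$
G(s)>cs\quad\text{for some } s>0. \tag{C$_0$}
$$

For concave $F$ the two are equivalent, because $G(t)-ct$ is then positive on $[s,\tau)$. For arbitrary $F$, at most countably many levels satisfy (C$_0$) but not (C). Indeed, each such level gives a non-empty open interval from $\sup\{t:G(t)>ct\}$ to $\tau$. Different levels give disjoint intervals, since $G(t)\ge ct>0$ implies $G(t)>c't$ for every $c'<c$.

The proof uses the dependence conditions only to obtain $\hat G(t)\to G(t)$ in probability at each $t$, so their rates play no part. It also extends to an estimated proportion.

**Corollary 1**
*Let $0<\alpha<1-a$ and assume one of conditions 1–6 or 6′. Let $\hat a\to a_0\in[0,a]$ in probability, and suppose (C) holds with $c_0=(1-a_0)/\alpha$ in place of $c$. Then the FDR of the plug-in procedure based on $\hat a$ tends to $\alpha(1-a)/(1-a_0)\le\alpha$. The choice $\hat a=0$ gives the BH procedure.*

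*Proof.* The slope $\hat c=(1-\hat a)/\alpha$ tends to $c_0>1$ in probability, so steps 1 and 2 of appendix A hold with $c_0$ as the limiting slope. In step 3, restrict also to the event $|\hat c-c_0|<\varepsilon$, and let $\varepsilon\downarrow0$ at the end. The limit is $(1-a)/c_0$. ∎

### 3.1. Relaxing the crossing condition

More can be said when the assumptions also involve the indicators. The next result is not used in the proof of theorem 1.

**Theorem 2**
*Let $a$ be known and $0<\alpha<1-a$. Then $E[\Gamma(T)]=\alpha+o(1)$ in each of the following cases:*

*(i) the pairs $(p_i,H_i)$ are independent;*

*(ii) (C$_0$) and one of conditions 1–6 or 6′ hold, and $\Lambda(t)\to(1-a)t$ in probability for each $t\in[0,1]$;*

*(iii) (C$_0$) and one of conditions 1–6 hold, and the pairs $(p_i,H_i)$ form a stationary sequence.*

Case (i) is the classical identity for independent tests (Benjamini & Yekutieli, 2001), and case (ii) is essentially the result of Storey *et al.* (2004). Proofs of all three cases are in appendix B.

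### 3.2. Counterexamples

In each example $F\ne U$, $\alpha<1-a$, and the proportion of false nulls converges almost surely to $a=1/2$. The constructions are in appendix C. Note that independent and identically distributed (i.i.d.) $p$-values satisfy all the dependence conditions; for condition 6, write them as a function of i.i.d. normal variables.

*Example 1 (The FDP need not concentrate).* There is a model with i.i.d. $p$-values, satisfying (C) at $\alpha=1/6$, in which $\Gamma(T)$ converges to a random variable equal to $1/12$ or $1/4$ with equal probabilities. Theorem 1 applies, but the law of large numbers for $\Lambda$ fails.

*Example 2 (Contact without crossing).* There is a model with i.i.d. $p$-values, satisfying (C$_0$) but not (C) at $\alpha=1/4$, in which $\limsup E[\Gamma(T)]>\alpha$.

*Example 3 (No positive contact).* There is a model with $\tau=0$ at $\alpha=1/200$ in which $\limsup E[\Gamma(T)]<0.9\alpha$. Its pairs $(p_i,H_i)$ are stationary and 1-dependent, $F$ is smooth and concave, and conditions 2–5 and 6′ hold.

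By example 2, (C) cannot be deleted from theorem 1, or weakened to (C$_0$), under any of the six conditions. By example 3, (C$_0$) cannot be deleted from cases (ii) and (iii) of theorem 2. We do not claim that (C) is necessary for each individual $F$.

## Appendix A

### Proof of theorem 1

We begin with two standard facts, proved here in full. The first is the Knaster–Tarski fixed point argument, and the covariance comparison in the second goes back to Newman (1980).

**Lemma 1**
$\hat G(T)=cT$.

*Proof.* If $\hat G(t)\ge ct$, then $t\le T$ and so $\hat G(T)\ge ct$. Taking the supremum gives $\hat G(T)\ge cT$. Thus $t=\hat G(T)/c$ satisfies $t\ge T$ and $\hat G(t)\ge\hat G(T)=ct$, which forces $t=T$. ∎

**Lemma 2**
*Under any of conditions 1–6 or 6′, $\hat G(t)\to G(t)$ in probability for each $t\in(0,1)$.*

*Proof.* By (1) and Chebyshev's inequality, it suffices that $\operatorname{var}\hat G(t)\to0$. This is clear under condition 1. In the other cases, stationarity gives

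$$
\operatorname{var}\hat G(t)\le\frac2m\sum_{k=1}^m|\gamma_k|,\qquad \gamma_k=\operatorname{cov}(1_{\{p_1\le t\}},1_{\{p_k\le t\}}),
$$

so we need only $\gamma_k\to0$.

Under 2 or 4, $|\gamma_k|\le\alpha_{\rm mix}(k-1)\to0$. Under 5 or 6′, $\gamma_k$ is the general term of a convergent series. Under 6, the normal density of $(X_1,X_k)$ converges pointwise to the product of its marginals, and Scheffé's lemma gives $\gamma_k\to0$.

Under 3, fix $h>0$ and let $f(x)=\min\{1,(x-t)_+/h\}$. Both $f(x)$ and $x/h-f(x)$ are non-decreasing. By association, $\operatorname{cov}(p_1/h,p_k/h)$ therefore splits into four non-negative terms, and

$$
0\le\operatorname{cov}(f(p_1),f(p_k))\le h^{-2}\operatorname{cov}(p_1,p_k)\to0 .
$$

Since $E|f(p_i)-1_{\{p_i>t\}}|\le G(t+h)-G(t)$, we get $\limsup|\gamma_k|\le2[G(t+h)-G(t)]$. Let $h\downarrow0$. ∎

Now fix $s$ and $u$ with $0<s\le\tau<u<1$ and $G(s)>cs$. By (C), both can be taken as close to $\tau$ as we wish.

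*Step 1: the lower bound on $T$.* By lemma 2, $P(T\ge s)\ge P(\hat G(s)\ge cs)\to1$.

*Step 2: the upper bound on $T$.* Let $b=\inf\{v>0:P(T\le v)\to1\}$, so that $b\le1/c<1$. For $v\in(b,1)$, with probability tending to one,

$$
cT=\hat G(T)\le\hat G(v). \tag{2}
$$

The right side tends to $G(v)$ in probability, so the definition of $b$ gives $cb\le G(v)$. Letting $v\downarrow b$ gives $cb\le G(b)$. Hence $b\le\tau$, and $P(T\le u)\to1$.

*Step 3: taking expectations.* On the event $\{s\le T\le u\}$, lemma 1 and the monotonicity of $\Lambda$ give

$$
\frac{\Lambda(s)}{cu}\;\le\;\Gamma(T)=\frac{\Lambda(T)}{cT}\;\le\;\frac{\Lambda(u)}{cs}. \tag{3}
$$

This event has probability tending to one, and $\Gamma$ and $\Lambda$ take values in $[0,1]$. Taking expectations and using (1) and $(1-a)/c=\alpha$, we obtain

$$
\alpha\,\frac su-o(1)\;\le\;E[\Gamma(T)]\;\le\;\alpha\,\frac us+o(1).
$$

Letting $s$ and $u$ tend to $\tau>0$ proves the theorem. ∎

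*Remark.* Farcomeni (2007) counts $p_i<t$ instead of $p_i\le t$ in $\hat G$ and $\Gamma$. The proof is the same under that convention. Lemma 1 uses only monotonicity, and lemma 2 remains true at continuity points of $G$. We may choose $s$ and $v$ among these points, because $G(s)>cs$ persists on an interval to the right of $s$.

## Appendix B

### Proof of theorem 2

*Case (i).* We use the usual leave-one-out argument (see Ferreira & Zwinderman, 2006, theorem 2.1). Let $T_i$ be the threshold obtained when $p_i$ is replaced by $0$. Then $T\le T_i$ and $0<T_i<1$. If $p_i\le T_i$, lemma 1 gives $\hat G(T_i)=cT_i$, so $T=T_i$. Hence

$$
\Gamma(T)=\sum_{i=1}^m\frac{(1-H_i)1_{\{p_i\le T_i\}}}{cmT_i}.
$$

As $T_i$ is independent of $(p_i,H_i)$, the $i$th term has mean $P(H_i=0)/(cm)$. The sum of the means is $(1-a_m)/c\to\alpha$.

*Cases (ii) and (iii).* In case (iii), first extend the pairs to a doubly infinite stationary sequence. Let $\mathcal P$ be the $\sigma$-field generated by all the $p$-values, and put

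$$
\bar\Lambda(t)=E[\Lambda(t)\mid\mathcal P]=\frac1m\sum_{i=1}^m P(H_i=0\mid\mathcal P)\,1_{\{p_i\le t\}}.
$$

We claim that $\bar\Lambda(t)\to(1-a)t$ in probability for each $t\in[0,1]$. In case (ii), $\Lambda(t)$ converges in $L^1$, and conditional expectation preserves this convergence.

In case (iii), the summands are successive shifts of one function of the sequence $(p_i)$. The claim follows from Birkhoff's theorem once $(p_i)$ is known to be ergodic. Ergodicity is immediate under 1, 2 and 4. Under 3 and 5 we have $\operatorname{cov}(p_1,p_k)\to0$, and a stationary associated sequence with this property is ergodic (Newman, 1984). Under 6, we use the fact that a stationary Gaussian sequence whose covariances tend to zero is ergodic (Maruyama, 1949).

Take $s$ from (C$_0$), so that $P(T\ge s)\to1$ by step 1 of appendix A. Fix $r>1$ and divide $[s,1]$ into finitely many intervals $[v,w]$ with $w\le rv$. When $T\in[v,w]$,

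$$
\frac{\bar\Lambda(v)}{cw}\le E[\Gamma(T)\mid\mathcal P]=\frac{\bar\Lambda(T)}{cT}\le\frac{\bar\Lambda(w)}{cv}.
$$

The two bounds converge in probability to numbers in $[\alpha/r,\alpha r]$. Since $r>1$ is arbitrary, $E[\Gamma(T)\mid\mathcal P]\to\alpha$ in probability, and bounded convergence completes the proof. ∎

## Appendix C

### Construction of the examples

*A common model for examples 1 and 2.* Let $\delta_x$ denote the unit mass at $x$. Take $a=1/2$ and $F=\frac12U+\frac14\delta_0+\frac14\delta_{1/5}$, and let the $p_i$ be i.i.d. with law

$$
G=\tfrac34U+\tfrac18\delta_0+\tfrac18\delta_{1/5}.
$$

Let $\phi$ equal $1$ on $(0,1/10)$, $-1$ on $(1/10,1/5)$ and $0$ elsewhere. Let $Z_i\in[-1,1]$ be random variables with $E[Z_i\mid p_i]=0$ on $\{p_i\le1/5\}$.

Given all the $p_i$ and $Z_i$, draw the indicators independently. Set $H_i=1$ if $p_i\in\{0,1/5\}$. Otherwise set $H_i=0$ with probability $[2+Z_i\phi(p_i)]/3$. Then $P(H_i=0,p_i\le t)=t/2$, so the model of section 1.1 holds. If all but $o(m)$ of $Z_1,\ldots,Z_m$ equal $Z_m$, the law of large numbers gives

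$$
\Lambda(t)=\frac t2+\frac{Z_m}{4}\int_0^t\phi(x)\,dx+o_P(1). \tag{4}
$$

*Example 1.* Let every $Z_i$ equal one fair random sign $Z$, independent of the $p$-values. Since $\int_0^1\phi=0$, the proportion of false nulls tends to $1/2$ almost surely. At $\alpha=1/6$ we have $c=3$, and (C) holds with $\tau=1/18$. By (3) and (4), $\Gamma(T)\to1/6+Z/12$ in probability.

*Example 2.* At $\alpha=1/4$ we have $c=2$. Now $G$ crosses the line at $1/10$ and touches it again at $\tau=1/5$. Ferreira & Zwinderman (2006, section 3) consider a similar borderline atom.

Put $m_0=0$ and $m_k=k!$ for $k\ge1$. Let $A_k$ be the event that $\hat G(1/5)<2/5$ when $m=m_k$, and let $\theta_k=P(A_k\mid p_1\le1/5)$. By the central limit theorem, $P(A_k)$ and $\theta_k$ tend to $1/2$. For $m_{k-1}<i\le m_k$ set $Z_i=1_{A_k}-\theta_k$, which has the required conditional mean.

The sums $S_n=\sum_{i\le n}\phi(p_i)$ are $o(n)$ almost surely. Therefore

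$$
\Big|\sum_{i\le m}Z_i\phi(p_i)\Big|\le|S_m|+2\sum_{k:\,m_k\le m}|S_{m_k}|=o(m),
$$

and the proportion of false nulls tends to $1/2$ almost surely.

Now let $m=m_k\to\infty$. Lemma 1 and the Glivenko–Cantelli theorem give $G(T)-2T\to0$. Thus $T=1/10+o_P(1)$ on $\{T<1/5\}$, and $T=1/5+o_P(1)$ on its complement. Since $\{T<1/5\}\subset A_k$, (3) and (4) show that $\Gamma(T)$ equals $5/16+o_P(1)$ and $1/4+o_P(1)$, respectively. Hence

$$
E[\Gamma(T)]=\tfrac14+\tfrac1{16}P(T<1/5)+o(1).
$$

To bound this probability we use the theorem of Daniels (1945). If $K$ is the empirical distribution function of $n$ i.i.d. uniform variables and $\lambda\ge1$, then $K(x)\le\lambda x$ for all $x\ge0$ with probability $1-1/\lambda$.

Condition on which $p$-values exceed $1/5$. These are i.i.d. uniform on $(1/5,1)$, and there are at most $m$ of them. Taking $\lambda=8/5$ shows that, with conditional probability at least $3/8$,

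$$
\hat G(1/5+h)\le\hat G(1/5)+2h\quad\text{for all }h\ge0 .
$$

On $A_k$ this implies $T<1/5$. Thus $P(T<1/5)\ge\frac38P(A_k)$, and $\limsup E[\Gamma(T)]\ge1/4+3/256$.

*Example 3.* Let $V_1,V_2,\ldots$ be i.i.d. uniform and put $p_i=\min(V_i,2V_{i+1})$. Then $G(t)=3t/2-t^2/2$, which corresponds to $a=1/2$ and $F(t)=2t-t^2$. Given the $p$-values, draw the indicators independently, with $H_i=0$ having probability $1/(3-2p_i)$. This gives $P(H_i=0,p_i\le t)=t/2$.

The pairs are stationary and 1-dependent, and the $p_i$ are associated, so conditions 2–5 and 6′ hold. At $\alpha=1/200$ we have $c=100$ and $\tau=0$.

Let $R$ be the number of rejections. Then $T=2\alpha R/m\le2\alpha$, and so

$$
E[\Gamma(T)]\le\frac{P(R>0)}{3-4\alpha}.
$$

Each rejected $p$-value is $V_j$ or $2V_j$ for some $j\le m+1$. If $n$ distinct indices $j$ occur, then $R\le2n$, and each of these $V_j$ is at most $4\alpha n/m$. If $n=1$, then either $R=1$ and $V_j\le2\alpha/m$, or $R=2$ and $2V_j\le4\alpha/m$. In both cases $V_j\le2\alpha/m$. With $\rho=(m+1)/m$, a union bound gives

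$$
P(R>0)\le2\alpha\rho+\sum_{n=2}^{m+1}\binom{m+1}{n}\Big(\frac{4\alpha n}{m}\Big)^n\le2\alpha\rho+\sum_{n\ge2}(4e\alpha\rho)^n .
$$

At $\alpha=1/200$ the right side tends to a number below $0.0132$. Therefore $\limsup E[\Gamma(T)]\le0.0132/2.98<0.9\alpha$.

In all three examples, the probability that some $p_i$ equals $T$ tends to zero. The conclusions therefore also hold under the strict-inequality convention.
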